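# The Approximability of Blocking All Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A blocker of a combinatorial problem is a set of elements that meets every solution. Grüne and Wulf proved, for a list of classic NP-complete problems, that deciding whether a blocker of a given size exists is $\Sigma_2^p$-complete. We strengthen their theorem to polynomial-factor inapproximability for every problem on the list, and we find the exact exponent for all of them except the Hamiltonian problems and the TSP.

Let $N$ be the number of elements and fix $\varepsilon>0$. The problems fall into two groups.

- For clique, independent set, subset sum, knapsack, uncapacitated facility location, $p$-median, directed vertex-disjoint paths, and satisfiability (with the variables as elements), the minimum blocker size is $\Sigma_2^p$-hard to approximate within $N^{1-\varepsilon}$. Ratio $N$ is trivial.
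- For hitting set, set cover, dominating set, $p$-center, directed feedback vertex and arc set, and Steiner tree, it is $\Sigma_2^p$-hard to approximate within $N^{1/2-\varepsilon}$. Given an NP oracle, we achieve ratio $\sqrt N$ up to factors polylogarithmic in the input length. The Steiner tree algorithm is randomized.

Hamiltonian path and cycle belong to the second group if parallel edges are allowed. On simple graphs we place their exponent between $1/3$ and $1/2$, and that of the TSP between $1/4$ and $1/2$.

## 1 Introduction

In *minimum cardinality interdiction*, an attacker looks at an instance of a *nominal problem* and forbids as few elements as possible, so that no solution is left. We ask how close to the optimum the attacker can get. Here are two examples.

> **Problem:** Min Cardinality Clique Interdiction
>
> **Input:** A graph on $N$ vertices
>
> **Task:** Meet all maximum cliques with as few vertices as possible.

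> **Problem:** Min Cardinality Dominating Set Interdiction
>
> **Input:** A graph on $N$ vertices
>
> **Task:** Meet all minimum dominating sets with as few vertices as possible.

Grüne and Wulf [12] showed that the decision versions of both problems, and of many others, are $\Sigma_2^p$-complete. This rules out efficiently constructible exact integer programs unless the polynomial hierarchy collapses. It does not rule out an answer within a factor of two.

**Approximation at the second level.** When the nominal problem is NP-complete, it is already hard to check that an attack succeeds. NP-hardness of approximation therefore says little, and the informative model gives the algorithm an NP oracle. This model covers every polynomial-time method that calls a SAT or integer programming solver. A $\Sigma_2^p$-hard gap limits all such methods. In this model the two examples behave differently: the best ratio is about $N$ for cliques and about $\sqrt N$ for dominating sets.

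**Our results.** Theorem 4 gives a polynomial $\Sigma_2^p$-hard gap for every problem in the main theorem of [12], and so implies the hardness proved there. For the fifteen problems in the two groups of the abstract, the exponent of the gap is matched by an algorithm with an NP oracle. For Hamiltonian path and cycle on simple graphs, and for the TSP, our two bounds do not meet. For optimization problems, our hardness results hold even if only the *optimal* solutions must be blocked.

The gadgets of [12] protect an element against a budget $k$ by making $k+1$ copies of it. Protecting $k$ or more elements in this way takes $k^2$ elements, which limits the exponent to $1/2$. We get past this limit in two ways. The first arranges the instance along a tree and protects each node only against attacks proportional to its subtree. The second, used for cliques, lets every leaf verify the choices of all its ancestors. The AM–GM inequality then forces every maximum solution to carry out these verifications.

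**Related Work.** Second-level completeness of interdiction was shown for clique by Rutenburg [16] and for knapsack by Caprara, Carvalho, Lodi and Woeginger [4]. The framework of [11], on which [12] rests, has since been developed in [9, 10]. These meta-theorems concern exact solutions. Ito et al. [14] prove logarithmic NP-hardness of approximation for blocking vertex covers of bipartite graphs when only some vertices may be attacked. Approximation algorithms for knapsack interdiction [5, 21] treat a different objective, the value left to the defender under a fixed budget.

The closest work in technique is that of Umans [20] and of Ta-Shma, Umans and Zuckerman [19]. They obtain $\Sigma_2^p$-hard gaps, up to $n^{1-\varepsilon}$, for succinctly described problems such as succinct set cover. Our Lemma 2 is a version of their result, and amplification by composition is standard. Combining their result with generic reductions loses an unspecified polynomial in the instance size. Our contribution is to avoid this loss, or to show that part of it is unavoidable. Dick and Umans [6] earlier proved a tight square-root threshold, relative to an NP oracle, for a variant of DNF minimization.

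Our clique construction builds on the shift graph, which Alon [1] used to show that maximum independent sets can be difficult to hit. The associated conjecture of Bollobás, Erdős and Tuza was recently disproved [22]. We do not use that result and claim nothing new about the extremal question.

## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$. A *blocker* of a set family $\mathcal H$ is a set that meets every member. The smallest size of a blocker is $\tau(\mathcal H)$. The notation $\tilde O$ hides factors polylogarithmic in the input length.

It is *$\Sigma_2^p$-hard to distinguish* two disjoint properties if some polynomial-time map sends true sentences $\exists x\,\forall y\ \psi(x,y)$ to instances with the first property and false ones to instances with the second. Suppose a randomized polynomial-time algorithm with an NP oracle distinguishes them. Then $\Sigma_2^p\subseteq \mathrm{BPP}^{\mathrm{NP}}\subseteq \mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and the polynomial hierarchy collapses by the relativized Karp–Lipton theorem.

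We use the following expanders.

**Theorem 1** (Guruswami, Umans and Vadhan [13]). *Fix $\alpha>0$. For all $2\le K\le A$ there is a bipartite graph with $A$ left vertices, left degree $D=O((\log A\cdot\log K)^{1+1/\alpha})$, and $M\le D^2K^{1+\alpha}$ right vertices, in which any $K$ left vertices have at least $KD/2$ neighbors in total. The neighborhood $\Gamma(p)$ of a left vertex $p$ is computable in time polynomial in $\log A$ and $D$.*

## 3 Framework

As in [11, 12], a *subset search problem* $\Pi$ assigns to each instance $I$ a universe $\mathcal U(I)$ and a family $\mathcal S(I)$ of subsets of it, the solutions. Membership in $\mathcal S(I)$ can be tested in polynomial time. Appendix A lists the problems we consider. We put
$$N=|\mathcal U(I)|,\qquad \tau(I)=\tau(\mathcal S(I)).$$
An algorithm has *ratio* $\rho$ if it returns a blocker of size at most $\rho\,\tau(I)$. With an NP oracle we can recognize instances that have no solution or that have the empty set as a solution. Our algorithms therefore assume $1\le\tau(I)\le N$.

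All our reductions start from a family described by a formula. Let $\varphi$ be a CNF formula with three literals per clause, repetitions allowed. It has designated variables $z_1,\dots,z_s$ and further auxiliary variables. Let $|\varphi|$ be its number of variables plus its number of clauses, and define
$$\mathcal H(\varphi)=\big\{\{i : z_i\text{ is true in }\gamma\} : \gamma\text{ satisfies }\varphi\big\}.$$
We call $\varphi$ a *base formula* if $\mathcal H(\varphi)$ is nonempty and all its members have the same size $q$, where $1\le q\le s/2$. We may assume that no clause contains complementary literals and that every auxiliary variable occurs in a clause.

The next lemma is essentially due to [19, 20]. We prove it in the form we need.

**Lemma 2.** *For every $\delta\in(0,1/2)$ there is a constant $c_\delta$ such that, for base formulas with $|\varphi|\le s^{c_\delta}$, it is $\Sigma_2^p$-hard to distinguish $\tau(\mathcal H(\varphi))\le s^\delta$ from $\tau(\mathcal H(\varphi))\ge s^{1-\delta}$. One may require $s$ to exceed any given constant.*

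*Proof.* Consider a sentence $\exists x\in\{0,1\}^n\,\forall y\ \psi(x,y)$. After adding unused variables, $n$ is large and at least the length of $\psi$. Let $\alpha=\delta/4$ and $K=n^h$ for a constant integer $h$. Apply Theorem 1 with the binary strings of length at most $n$ as left vertices and $[M]$ as right vertices. For large $n$ we have $D\le n^{2+2/\alpha}$. Hence we can choose $h$ so that both $4D^2$ and $(n+1)D+1$ are at most $K^\alpha$. Put $s=2(M+K)$, so that $2K\le s\le K^{1+2\alpha}$.

A *prefix tree* is a tree of strings of length at most $n$, rooted at the empty string, in which each inner node $p$ has the two children $p0$ and $p1$. Let $\mathcal H$ consist of $[K]$ and of all $K$-element sets $F\subseteq[s]$ with the following property. There is a prefix tree with at most $K$ leaves in which every leaf $p$ satisfies

1. $\Gamma(p)\cap F\neq\emptyset$, or
2. $|p|=n$ and $\psi(p,y)$ is false for some $y$.

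Membership in $\mathcal H$ has certificates that can be checked in time polynomial in $s$. The Cook–Levin construction gives a base formula $\varphi$ of size polynomial in $s$ with $\mathcal H(\varphi)=\mathcal H$.

Suppose the sentence is true, with witness $x$. Every prefix tree has a leaf that is a prefix of $x$, and this leaf cannot satisfy condition 2. So the element $1$, together with the sets $\Gamma(p)$ for all prefixes $p$ of $x$, forms a blocker. Its size is at most $(n+1)D+1\le s^\delta$.

Suppose the sentence is false, and let $|B|<K/2$. By expansion, fewer than $K$ strings $p$ have $\Gamma(p)\subseteq B$. Grow a prefix tree by splitting a node $p$ exactly when $\Gamma(p)\subseteq B$ and $|p|<n$. This tree has at most $K$ leaves. Its leaves of length $n$ satisfy condition 2. For every other leaf $p$, pick an element of $\Gamma(p)\setminus B$. Extend the picked elements to a $K$-element subset of $[s]\setminus B$. This subset is in $\mathcal H$. Hence $\tau(\mathcal H)\ge K/2\ge s^{1-\delta}$. ∎

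Next we compose a family with itself. Fix a depth $d$ and consider the tree whose nodes are the words over $[s]$ of length at most $d$. The children of $w$ are $w1,\dots,ws$, and the *height* of $w$ is $d-|w|$. From now on, *leaves* are the words of length $d$.

An *$\mathcal H$-tree* is a subtree $R$ containing the root such that $\{i: wi\in R\}\in\mathcal H$ for every $w\in R$ of positive height.

**Lemma 3.** *Let $\mathcal H$ be a nonempty family of nonempty subsets of $[s]$, and let $\tau=\tau(\mathcal H)$.*

*(a) Some set of $\tau^d$ leaves meets every $\mathcal H$-tree.*

*(b) Let each node of height $j$ have $s^j$ copies, and destroy fewer than $\tau^d$ copies in total. Then there is an $\mathcal H$-tree in which every node has an intact copy. In particular, every set of fewer than $\tau^d$ leaves is avoided by some $\mathcal H$-tree.*

*Proof.* (a) Let $B_0$ be a minimum blocker of $\mathcal H$. In any $\mathcal H$-tree we can walk from the root to a leaf using only letters from $B_0$. So $B_0^d$ is such a set.

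(b) We show by induction on $j$ that the required subtree exists below a node $w$ of height $j$ whenever fewer than $\tau^j$ copies of $w$ and its descendants are destroyed. The node $w$ has an intact copy because $\tau\le s$. If $j>0$, fewer than $\tau$ children have $\tau^{j-1}$ or more destroyed copies in their subtrees. Some $F\in\mathcal H$ avoids these children. Apply the induction hypothesis to $wi$ for all $i\in F$. ∎

## 4 Approximating Minimum Cardinality Interdiction

We can now state the main theorem.

**Theorem 4.** *Let $\Pi$ and $\theta$ be as in the table, and fix $0<\varepsilon<\theta/2$.*

*(a) It is $\Sigma_2^p$-hard to distinguish $\tau(I)\le N^{\varepsilon}$ from $\tau(I)\ge N^{\theta-\varepsilon}$. If $\Pi$ has an objective function, this holds for instances whose solutions are exactly the optimal ones.*

*(b) The stated ratio is achievable in polynomial time with an NP oracle. The algorithms are deterministic, except the one for Steiner tree. That one runs in expected polynomial time and attains its ratio with probability at least $7/8$.*

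| Nominal problem $\Pi$ | $\theta$ | Ratio |
|---|---|---|
| independent set, clique, subset sum, knapsack, uncapacitated facility location, $p$-median, directed $k$ vertex-disjoint paths (any fixed $k\ge2$), satisfiability with variable universe | $1$ | $N$ |
| hitting set, set cover, dominating set, $p$-center, feedback vertex set, feedback arc set, Steiner tree | $1/2$ | $\tilde O(\sqrt N)$ |
| Hamiltonian path/cycle (directed/undirected), parallel edges allowed | $1/2$ | $2\sqrt N$ |
| Hamiltonian path/cycle (directed/undirected), simple graphs | $1/3$ | $2\sqrt N$ |
| TSP | $1/4$ | $2\sqrt N$ |

In the first three rows, $\theta$ is thus the best exponent achievable with an NP oracle, unless the polynomial hierarchy collapses. Part (a) follows from the meta-theorem below and the constructions of Section 5. Part (b) is proved in Section 6.

### 4.1 Amplifying Reductions

**Definition 5.** A problem $\Pi$ has an *amplifying reduction of order $\beta\ge1$* if there is a constant $c$ with the following property. For every fixed $d\ge1$, a polynomial-time map sends each base formula $\varphi$ with $s\equiv1\pmod{d+1}$ to an instance $I$ such that
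$$s^d\le N= O\big(|\varphi|^c s^{\beta d}\big),\qquad \tau(I)=\Omega(\tau^d),\qquad \tau(I)= O\big(|\varphi|^c\tau^d\big).$$
Here $\tau=\tau(\mathcal H(\varphi))$. The hidden constants may depend on $d$, but $c$ may not.

**Theorem 6.** *Suppose $\Pi$ has an amplifying reduction of order $\beta$. Then for every $0<\varepsilon<1/(2\beta)$ it is $\Sigma_2^p$-hard to distinguish $\tau(I)\le N^\varepsilon$ from $\tau(I)\ge N^{1/\beta-\varepsilon}$.*

*Proof.* Let $\delta=\varepsilon/3$ and fix $d\ge c\,c_\delta/\delta$. Take a formula from Lemma 2. To meet the congruence condition, add at most $d$ designated variables and force them to be false. This preserves $\tau$ and changes $s$ and $|\varphi|$ by $O(d)$. The resulting instance has $s^d\le N=O(s^{(\beta+\delta)d})$.

If $\tau\le s^\delta$, then $\tau(I)=O(s^{2\delta d})$, which is at most $N^\varepsilon$ for large $s$.

If $\tau\ge s^{1-\delta}$, then $\tau(I)=\Omega(N^{(1-\delta)/(\beta+\delta)})$. Since $(1-\delta)/(\beta+\delta)\ge1/\beta-2\delta$, this is at least $N^{1/\beta-\varepsilon}$ for large $s$. ∎

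### 4.2 Graded Invulnerability

From here to the end of Section 5 we fix $d$ and a formula $\varphi$ as in Definition 5. It has $m$ clauses. We write $\mathcal H=\mathcal H(\varphi)$ and $\tau=\tau(\mathcal H)$.

A *copy* is a pair $(w,h)$, where $w$ is a node of some height $j$ and $h\in[s^j]$. There are only $(d+1)s^d$ copies in total. This gives a criterion for order one.

**Lemma 7.** *Suppose $\mathcal U(I)$ is partitioned into nonempty sets $U_{w,h}$ of size $O(|\varphi|^2)$, one for each copy, such that the following hold.*

- *(G1) For every $\mathcal H$-tree and every choice of one copy of each of its nodes, some solution uses only elements of the chosen copies.*
- *(G2) For every solution there is an $\mathcal H$-tree such that the solution meets $U_{\ell,1}$ for all leaves $\ell$ of that tree.*

*Then $I$ satisfies the bounds of Definition 5 with $\beta=1$ and $c=2$.*

*Proof.* The bounds on $N$ follow by counting copies. By (G2), the sets $U_{\ell,1}$ of the leaves from Lemma 3(a) together form a blocker. A set of fewer than $\tau^d$ elements touches fewer than $\tau^d$ copies. By Lemma 3(b) and (G1), it is not a blocker. ∎

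## 5 Amplifying Reductions for Various Problems

### 5.1 Reductions by Graded Invulnerability

**Satisfiability.** Each copy $(w,h)$ gets a variable $a_{w,h}$. If $w$ is not a leaf, the copy also gets a private version of $\varphi$, with designated variables $z_i^{w,h}$. The clauses are
$$\bigvee_h a_{\mathrm{root},h},\qquad \neg a_{w,h}\vee C,\qquad \neg z_i^{w,h}\vee\bigvee_{h'}a_{wi,h'},$$
where $C$ runs over the clauses of the private formula of $(w,h)$.

For (G1), set all variables of unchosen copies to false. In a chosen copy, set $a_{w,h}$ to true. If $w$ is not a leaf, use a satisfying assignment that selects the children of $w$ in the tree.

For (G2), start at a true variable $a_{\mathrm{root},h}$. Its private formula is satisfied and selects a member of $\mathcal H$. Each selected child has a copy whose $a$-variable is true, and we continue there. So Lemma 7 applies.

**Subset Sum.** We first build a linear system in 0/1 unknowns. Each copy has an unknown $a_{w,h}$, and we call the copy *active* if $a_{w,h}=1$. A copy of a non-leaf also has two unknowns $v,\bar v$ for each variable $v$ of $\varphi$. It has such a pair as well for each of two slack variables $\sigma,\sigma'$ per clause. Let $\nu$ be the number of these pairs. For each pair and each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, impose
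$$v+\bar v=a_{w,h},\qquad \lambda_1+\lambda_2+\lambda_3+\sigma+\sigma'=3a_{w,h}.$$
In an inactive copy, all unknowns are zero. In an active copy, the equations describe exactly the satisfying assignments of $\varphi$. Link the copies by
$$\sum_h a_{\mathrm{root},h}=1,\qquad \sum_{h'}a_{wi,h'}=\sum_h z_i^{w,h}.$$
By induction from the root, each node has at most one active copy, and the nodes with an active copy form an $\mathcal H$-tree. Every $\mathcal H$-tree occurs with every choice of copies. So the supports of the solutions satisfy (G1) and (G2).

All members of $\mathcal H$ have size $q$. Hence every solution has exactly $\omega=q^d+(1+\nu)\sum_{j=0}^{d-1}q^j$ ones. Move all unknowns to the left-hand sides. Append the equation saying that the unknowns sum to $\omega$, and add three times this equation to every other one. The solutions do not change, and all coefficients now lie in $\{0,\dots,6\}$.

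Let $N$ be the number of unknowns. Read each column, and the right-hand side, as an integer in base $6N+1$. Summing columns causes no carries, so we obtain a subset sum instance with the same solutions. Its numbers are positive. They are also distinct, because our conventions on $\varphi$ make the columns distinct. Lemma 7 applies.

**Knapsack.** Use the same numbers as both weights and profits. Use the target as both the capacity and the required profit. The solutions are unchanged, and they are optimal.

**Directed Vertex-Disjoint Paths.** A *linkage* is a pair of vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We use the *switch* of Fortune, Hopcroft and Wyllie [8]. It is a fixed digraph with entrances $\mathrm{in}_1,\dots,\mathrm{in}_4$ and exits $\mathrm{out}_1,\dots,\mathrm{out}_4$, and it has two properties.

- Suppose two disjoint paths cross the switch, the first entering at $\mathrm{in}_1$ and the second leaving at $\mathrm{out}_2$. Then the first leaves at $\mathrm{out}_1$ and the second enters at $\mathrm{in}_2$. At most one further crossing is disjoint from both. It leads from $\mathrm{in}_3$ to $\mathrm{out}_3$ or from $\mathrm{in}_4$ to $\mathrm{out}_4$.
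- Each of these two alternatives is realized by three disjoint paths.

A switch can *forbid a pair* of arcs $uv$ and $u'v'$. Delete both arcs, and add a switch together with the arcs
$$u\to\mathrm{in}_3,\quad \mathrm{out}_3\to v,\quad u'\to\mathrm{in}_4,\quad \mathrm{out}_4\to v',\quad \mathrm{out}_1\to s_1,\quad t_2\to\mathrm{in}_2.$$
Make $\mathrm{in}_1$ the new $s_1$ and $\mathrm{out}_2$ the new $t_2$. By the two properties, the new linkages correspond to the old linkages that use at most one of the two arcs. The correspondence preserves the use of all other old arcs. We can therefore repeat it for any collection of disjoint pairs.

We define a digraph $D_w$ with four terminals for each node $w$. For a leaf, it consists of the two arcs $s_1t_1$ and $s_2t_2$. Otherwise, take $D_{w1},\dots,D_{ws}$ and new vertices $p_0,\dots,p_{s+m}$ and $p'_0,\dots,p'_s$. A *route* is a path of $2s+3m$ arcs with private inner vertices, labelled by a literal.

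- For $i\in[s]$, add arcs from $p_{i-1}$ to the terminal $s_1$ of $D_{wi}$, and from its $t_1$ to $p_i$. Add arcs from $p'_i$ to its $s_2$, and from its $t_2$ to $p'_{i-1}$.
- For $i\in[s]$, add a route from $p_{i-1}$ to $p_i$ and a route from $p'_i$ to $p'_{i-1}$. Label both by $\neg z_i$.
- For $j\in[m]$, add three routes from $p_{s+j-1}$ to $p_{s+j}$, labelled by the literals of the $j$-th clause.

The terminals are $(s_1,t_1,s_2,t_2)=(p_0,p_{s+m},p'_s,p'_0)$. For any two routes with complementary labels, forbid a pair consisting of one arc from each. The routes are long enough for these pairs to be disjoint. The result is $D_w$. This step introduces $O(|\varphi|^2)$ arcs.

Consider a linkage of $D_w$, and let $(P,P')$ be the corresponding linkage before the switches of $w$ were inserted. We claim that $p_i\in P$ and $p'_i\in P'$ for all $i\le s$. This is clear for $i=0$, so assume it for $i-1$. After $p_{i-1}$, the path $P$ takes the route to $p_i$ or enters $D_{wi}$. In the latter case it must leave towards $p_i$, because $p'_{i-1}$ lies on $P'$. The same argument, read backwards, applies to $P'$. This proves the claim.

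After $p_s$, the path $P$ uses one route of every clause. The labels of all used routes are consistent, so they extend to a satisfying assignment. If $z_i$ is true in it, then no route labelled $\neg z_i$ is used, and $(P,P')$ contains a linkage of $D_{wi}$. By induction, every linkage of $D_{\mathrm{root}}$ passes through all leaves of some $\mathcal H$-tree.

Conversely, take an $\mathcal H$-tree. At each of its non-leaves, choose a satisfying assignment that selects its children. Pass through these children, and elsewhere use routes with true labels. This gives a linkage that uses only arcs introduced at nodes of the tree.

Finally, replace each arc introduced at a node $w$ of height $j$ by $s^j$ parallel paths of length two. Put the $h$-th of these paths into $U_{w,h}$. Now (G1) and (G2) hold. For $k>2$, add $k-2$ separate terminal pairs. Join each by $s^d$ paths of length two, one for each copy of the root.

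### 5.2 An Amplifying Reduction for Independent Set

Deleting an element from an independent set costs only one unit. A small gadget at the root therefore cannot control a large part of the graph, because the defender could give it up. We place all vertices at the leaves instead.

Write $s=(d+1)r+1$, and put
$$b=s-r=dr+1,\qquad W=dm,\qquad t=Wb^{d+1}.$$
Then $ds+1=(d+1)b$ and $b\ge s/2$. A *side node* of a leaf $\ell$ is a node that is not on the path from the root to $\ell$, but whose parent is.

The graph $G$ has a vertex set $V_\ell$ for each leaf $\ell$. This set consists of two kinds of vertices.

- For each side node $u$ of $\ell$, there are $W$ *veto vertices* of type $(\ell,u)$.
- For each of the $d$ proper ancestors $w$ of $\ell$, there is a *verifier* $(\ell,w)$. It has one triangle per clause of $\varphi$, with vertices labelled by the literals of the clause. Vertices of the same verifier with complementary labels are adjacent.

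There are two further kinds of edges.

1. A veto vertex of type $(\ell,u)$ is adjacent to all of $V_{\ell'}$, for every leaf $\ell'$ in the subtree of $u$.
2. If $wi$ is a side node of $\ell$, then the vertices labelled $z_i$ in the verifier $(\ell,w)$ are adjacent to the veto vertices of type $(\ell,wi)$.

We have $|V_\ell|=O(|\varphi|^2)$, so $s^d\le N=O(|\varphi|^2s^d)$. For $d=1$, the veto vertices induce a blow-up of the shift graph in [1].

**Lemma 8.** *Every independent set $S$ of $G$ has size at most $t$. If $|S|=t$, then $S$ meets $V_\ell$ for all leaves $\ell$ of some $\mathcal H$-tree.*

*Proof.* Assume $S\ne\emptyset$. Call a node *active* if $S$ meets $V_\ell$ for some leaf $\ell$ in its subtree. For an active leaf $\ell$, let $x_1(\ell),\dots,x_d(\ell)$ be the numbers of active children of its proper ancestors.

The set $S$ contains at most $dm=W$ vertices from the triangles in $V_\ell$. By the edges of the first kind, it contains veto vertices of type $(\ell,u)$ only if $u$ is inactive. The leaf $\ell$ has $ds-\sum_jx_j(\ell)$ inactive side nodes. Therefore
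$$|S\cap V_\ell|\ \le\ W\Big(1+ds-\sum_{j=1}^d x_j(\ell)\Big)\ \le\ \frac{Wb^{d+1}}{x_1(\ell)\cdots x_d(\ell)}.\tag{1}$$
The second step is the AM–GM inequality for the $d+1$ positive numbers $x_1(\ell),\dots,x_d(\ell)$ and $1+ds-\sum_jx_j(\ell)$. Their mean is $b$.

Walk down from the root, each time to a uniformly random active child. The walk ends at the active leaf $\ell$ with probability $1/(x_1(\ell)\cdots x_d(\ell))$. These probabilities sum to one, so summing (1) gives $|S|\le t$.

If $|S|=t$, then (1) holds with equality for every active leaf $\ell$. So $S$ contains a vertex of every triangle in $V_\ell$. It also contains all veto vertices of type $(\ell,u)$ with $u$ inactive.

Let $w$ be an active non-leaf, and let $\ell$ be an active leaf below it. Set a variable to true exactly if $S$ contains a vertex of the verifier $(\ell,w)$ labelled by its positive literal. This assignment satisfies $\varphi$ and so selects some $F\in\mathcal H$. Let $i\in F$. Either $wi$ is on the path to $\ell$, or the edges of the second kind exclude the veto vertices of type $(\ell,wi)$ from $S$. In both cases $wi$ is active. Hence the active nodes contain an $\mathcal H$-tree. ∎

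**Lemma 9.** *Every vertex set $B$ with $|B|<(\tau/(d+1))^d$ is disjoint from some independent set of size $t$.*

*Proof.* Let $\mathcal H'$ be the family of $b$-element subsets of $[s]$ that contain a member of $\mathcal H$. If $A\subseteq[s]$ has $|A|<\min\{\tau,r+1\}$, then some $F\in\mathcal H$ avoids $A$. Since $|F|\le b\le s-|A|$, it extends to a member of $\mathcal H'$ that avoids $A$. Thus
$$\tau(\mathcal H')\ge\min\{\tau,r+1\}\ge\tau/(d+1).$$
By Lemma 3(b), there is an $\mathcal H'$-tree $R$ such that $B\cap V_\ell=\emptyset$ for all leaves $\ell\in R$.

For each leaf $\ell\in R$, take all veto vertices of type $(\ell,u)$ with $u\notin R$. For each verifier $(\ell,w)$, choose a satisfying assignment in which $z_i$ is true only if $wi\in R$. Take one vertex with a true label from each of its triangles. No edge of $G$ joins two of the chosen vertices. Their number is $b^d\cdot W(dr+1)=t$. ∎

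**Independent Set and Clique.** Lemma 8 and Lemma 9 with $B=\emptyset$ show that the independence number of $G$ is $t$. By Lemmas 3(a), 8 and 9, the instance $I=(G,t)$ satisfies
$$(\tau/(d+1))^d\le\tau(I)=O(|\varphi|^2\tau^d).$$
This is an amplifying reduction of order one. For clique, take the complement graph.

**$p$-Median and Uncapacitated Facility Location.** The facilities are the $N$ vertices of $G$. Each edge is a client that is *near* its two ends. Each vertex $v$ also gets $N-\deg(v)$ clients that are near only $v$. Service costs $1$ from a near facility and $3$ from any other. Let $\mu$ be the number of clients. A nonempty facility set $S$ that spans $e(S)$ edges has service cost
$$3\mu-2N|S|+2e(S).$$

For $p$-median, take $p=t$ and the threshold $3\mu-2Nt$.

For facility location, take opening costs $2N-1$ and the threshold $3\mu-t$. The total cost is then $3\mu-|S|+2e(S)$. We have $|S|-e(S)\le t$, because deleting one end of each spanned edge leaves an independent set.

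In both problems the threshold is optimal, and the solutions are exactly the maximum independent sets of $G$. So both have order one.

### 5.3 Covering Problems and Steiner Tree

For the remaining problems, we encode $\mathcal H$-trees in one short formula and then protect it by duplication, in the manner of [12].

The formula $\Phi$ has a variable $a_w$ for each node and the unit clause $a_{\mathrm{root}}$. For each non-leaf $w$ and each clause $C$ of $\varphi$, it has the clause $\neg a_w\vee C$. In it, $z_i$ is replaced by $a_{wi}$, and the auxiliary variables are private to $w$. So $\Phi$ has size $L=O(|\varphi|s^d)$, and its clauses have length at most four.

The true nodes of any satisfying assignment contain an $\mathcal H$-tree. Conversely, every $\mathcal H$-tree is the set of true nodes of some satisfying assignment. Lemma 3 gives:

> $(\ast)$ The smallest number of leaf variables that must be fixed to false to make $\Phi$ unsatisfiable is $\tau^d$.

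Let $G_\Phi$ be the usual vertex cover graph of $\Phi$. It has an edge between the two literals of each variable. For each clause $C$ it has a clique on $|C|$ vertices, each joined to the corresponding literal. In this subsection, let $t$ be the number of variables plus $\sum_C(|C|-1)$. Every vertex cover has size at least $t$. On the literal vertices, the covers of size $t$ induce exactly the satisfying assignments. The graph has $O(L)$ vertices and edges.

Call the literal vertices $a_\ell$ of the leaves *vulnerable*. They are pairwise nonadjacent, so every edge has an invulnerable end. Put $K=s^d\ge\tau^d$. Let $X_v$ be a set of one element if $v$ is vulnerable, and of $K$ elements otherwise. The next constructions use the size bound $t$.

**Hitting Set, Set Cover, $p$-Center.** The universe is $\bigcup_vX_v$, and the sets to be hit are $X_u\cup X_v$ for the edges $uv$. Exchanging sets and elements gives set cover. For $p$-center, make the edges the clients. The client $uv$ has cost $1$ from $X_u\cup X_v$ and cost $3$ from other facilities. Take $p=t$ and threshold $1$.

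**Dominating Set.** Make $\bigcup_vX_v$ a clique. For each edge $uv$, add an extra vertex adjacent to $X_u\cup X_v$.

**Feedback Vertex Set, Feedback Arc Set.** Let $P_v$ be a directed path with vertex set $X_v$, respectively arc set $X_v$. For each edge $uv$, add extra arcs from the end of $P_u$ to the start of $P_v$, and from the end of $P_v$ to the start of $P_u$. Each edge gives a cycle. Every cycle contains all of $P_u$ and $P_v$ for some edge $uv$.

One argument covers all six problems. Map the elements of $X_v$ to $v$. Map each extra universe element to an invulnerable end of its edge. The image of a feasible set is a vertex cover. So $t$ is a lower bound on the optimum, and $(\ast)$ yields a blocker of size $\tau^d$.

Now let $|B|<\tau^d$. By $(\ast)$, some vertex cover of size $t$ avoids all vulnerable $v$ with $X_v\subseteq B$. For each $v$ in this cover, pick an element of $X_v\setminus B$. These elements form a solution. Thus $\tau(I)=\tau^d$ and $N=O(LK)$, which is order two.

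**Steiner Tree.** First build an auxiliary graph. Its Steiner vertices are the vertices of $G_\Phi$. Its terminals are a root $o$ and a vertex $y_e$ for each edge $e\in E=E(G_\Phi)$. Add *light* edges $ov$ of weight $1$ for all $v$. Add *heavy* edges $vy_e$ of weight $t+1$ for $v\in e$. Let $t'=|E|(t+1)+t$.

A Steiner tree of weight at most $t'$ has exactly $|E|$ heavy edges. So each $y_e$ has degree one, and its neighbor is joined to $o$ by a light edge. The light edges therefore describe a vertex cover, and there are exactly $t$ of them. Conversely, each cover of size $t$ gives such a tree.

Replace every edge by $K$ parallel paths of two edges, where both edges inherit its weight. For the edges $ov$ with $v$ vulnerable, use only one such path. Take the threshold $2t'$. After removing subdivision vertices of degree one, every solution is a subdivided solution of the auxiliary instance. Fewer than $K$ attacks leave an intact path for every edge that received $K$ paths. So $(\ast)$ gives $\tau(I)=\tau^d$. Again $N=O(LK)$.

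### 5.4 Hamiltonian Problems

Apply the textbook reduction from satisfiability to directed Hamiltonian path [18, Theorem 7.46] to $\Phi$. Give the row of each variable one pair of vertices per occurrence of that variable, so that the digraph has size $O(L)$.

In this reduction, the directions in which a Hamiltonian path traverses the rows form a satisfying assignment, and every satisfying assignment arises. The variable $a_\ell$ is true exactly if the path uses the arc $e_\ell$ from the top of its gadget to the left end of its row. Call these arcs *vulnerable*. They form a matching.

For cycles, add an arc from the last vertex to the first. For undirected graphs, replace each vertex by the usual path on three vertices [18, Theorem 7.55]. These steps preserve the properties above. For each of the four problems we obtain a graph $G_0$ of size $O(L)$. By $(\ast)$, the smallest blocker made of vulnerable edges has size $\tau^d$.

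**Parallel edges.** Replace each invulnerable edge by $K$ parallel edges. Then $\tau(I)=\tau^d$ and $N=O(LK)$, which is order two.

**Simple graphs.** Let $Q=2K+2$. Replace each vertex $v$ by a complete bipartite graph with sides $A_v$ and $A'_v$ of sizes $Q+1$ and $Q$. In the directed case, use arcs in both directions. An invulnerable edge $uv$ becomes all edges from $A_u$ to $A_v$. A vulnerable edge becomes a single such edge. For the path problems, choose the new end vertices in the sets $A_v$ of the old ones, away from vulnerable edges.

In a Hamiltonian cycle, $A'_v$ takes up $2Q$ of the $2Q+2$ edge ends at $A_v$. So exactly two edges join $A_v\cup A'_v$ to the rest of the graph. In the directed case, one enters and one leaves. For paths the same holds, except that the two end gadgets have one such edge each. Contracting the gadgets thus gives a solution of $G_0$, and $\tau(I)\le\tau^d$.

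Now let $|B|<\tau^d$, and take a solution of $G_0$ that avoids the attacked vulnerable edges. Call a vertex *touched* if it is an end of an edge in $B$. Each side of each gadget has fewer than $K$ touched vertices. Realize the invulnerable edges of the solution with untouched ends, so that each gadget is entered and left at distinct vertices $x,x'\in A_v$. This is possible because the vulnerable edges form a matching.

Cross the gadget along $x_0y_1x_1\cdots y_Qx_Q$, where $x_0=x$ and $x_Q=x'$. Place the other touched vertices of $A_v$ among $x_1,\dots,x_K$. Place those of $A'_v$ among $y_{K+2},\dots,y_{2K+1}$. No edge of this path has two touched ends, so the path avoids $B$. Hence $\tau(I)=\tau^d$. Here $N=O(LK^2)$, which is order three.

**TSP.** Take the simple undirected cycle instance, which has $n=O(LK)$ vertices. Give its edges weight $1$ and all other pairs weight $2$, and use the threshold $n$. The solutions are unchanged, and $N=O(L^2K^2)$. This is order four.

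Together with Theorem 6, these constructions prove Theorem 4(a).

## 6 Cases Where the Gap Cannot Be Amplified Further

We now prove Theorem 4(b). Ratio $N$ is obtained by returning the whole universe.

For the other problems we use *packing up to size $\Lambda$*. Start with $B=\emptyset$. While the oracle finds a solution of size at most $\Lambda$ that is disjoint from $B$, add all its elements to $B$. The solutions found are pairwise disjoint, so in the end $|B|\le\Lambda\,\tau(I)$.

**Lemma 10.** *Suppose the solutions of $I$ are the sets of size at most $t$ that meet every member of a family $\mathcal C$ of constraints. Suppose that, for a known $\lambda\ge1$ and every $B\subseteq\mathcal U(I)$, the following hold.*

1. *A constraint $C$ minimizing $g=|C\setminus B|$ can be found in polynomial time.*
2. *If $g\ge1$, some set of at most $\lambda N/g$ elements outside $B$ meets all constraints.*

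*Then ratio $2\sqrt{\lambda N}$ is achievable in polynomial time with an NP oracle.*

*Proof.* Pack up to size $\Lambda=\sqrt{\lambda N}$, and return $B$ if it is a blocker. Otherwise some solution avoids $B$, and it has more than $\Lambda$ elements. So $t>\Lambda$ and $g\ge1$.

If $g\ge\Lambda$, condition 2 would give a solution of size at most $\Lambda$ that avoids $B$. This is impossible after packing, so $g<\Lambda$. Return $B\cup C$. It contains a constraint and is therefore a blocker. Its size is at most $\Lambda\tau(I)+\Lambda\le2\Lambda\tau(I)$. ∎

### 6.1 Algorithms Based on Packing

**Hitting Set, Set Cover, Dominating Set, $p$-Center.** The constraints are, respectively:

- the given sets;
- for each ground element, the sets containing it;
- the closed neighborhoods;
- for each client, the facilities that serve it within the threshold.

They are listed explicitly, so condition 1 holds. Giving each element outside $B$ the value $1/g$ is a fractional hitting set of value at most $N/g$. The integral optimum over these elements is at most $1+\ln|\mathcal C|$ times the fractional one [15]. So condition 2 holds with $\lambda=1+\ln|\mathcal C|$.

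**Feedback Vertex Set, Feedback Arc Set.** The constraints are the directed cycles, and condition 1 is a shortest cycle computation. Even, Naor, Schieber and Sudan [7], building on Seymour [17], prove the following. In an $n$-vertex digraph with nonnegative weights, the minimum weight of a feedback vertex set or feedback arc set is at most $\lambda=O(\log n\log\log n)$ times the fractional optimum.

Give weight $1$ to the elements outside $B$ and weight greater than $\lambda N$ to those in $B$. The fractional solution above has weight at most $N/g$. So some feedback set has weight at most $\lambda N/g$, and it must avoid $B$. This is condition 2.

**Hamiltonian Path/Cycle, TSP.** Let the graph have $n$ vertices, with parallel edges allowed. If $n\le\sqrt N$, packing up to size $n$ gives a blocker with ratio $\sqrt N$. Otherwise some vertex is incident with at most $2N/n<2\sqrt N$ edges, and these edges form a blocker.

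### 6.2 An Algorithm for Steiner Tree

Here we sample and halve, a technique from exact learning with an NP oracle [3]. Bellare, Goldreich and Petrank [2] show that, with an NP oracle, one can draw a uniformly random witness of any NP relation in expected polynomial time, provided a witness exists.

Let $G$ have $n$ vertices, terminal set $T$ and threshold $t$. We have $|T|\ge2$, because the empty set is not a solution. If some terminal has degree at most $\sqrt N$, return its incident edges. Otherwise $|T|\le2\sqrt N$.

A *skeleton* is a vertex set $Z\supseteq T$ with $|Z\setminus T|\le|T|$. There are at most $(n+1)^{|T|}$ skeletons. We say that $Z$ *survives* an edge set $B$ if a minimum spanning tree on $Z$, under the distances of $G-B$, has weight at most $t$. This can be tested in polynomial time.

The set $B$ is a blocker if and only if no skeleton survives it. If $Z$ survives, the union of the corresponding shortest paths contains a solution that avoids $B$. Conversely, take a solution that avoids $B$ and prune it until all its leaves are terminals. Its terminals and its vertices of degree at least three form a surviving skeleton.

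Start with $B=\emptyset$, and repeat the following while some skeleton survives $B$.

1. Draw $4N$ independent uniform samples from the skeletons that survive $B$.
2. With the oracle, find a smallest edge set $B'$ that no sample survives.
3. Add $B'$ to $B$.

An optimal blocker is a candidate in step 2, so $|B'|\le\tau(I)$. Each round adds a new edge, so there are at most $N$ rounds.

Fix a round. Call an edge set *weak* if more than half of the currently surviving skeletons survive it. A given weak set eliminates all samples with probability at most $2^{-4N}$. There are $2^N$ edge sets, so $B'$ is weak with probability at most $8^{-N}$.

With probability at least $1-N8^{-N}\ge7/8$, every round therefore removes at least half of the surviving skeletons. In that case there are at most $|T|\log_2(n+1)+1$ rounds, and the ratio is $O(\sqrt N\log n)$. This completes the proof of Theorem 4. ∎

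## 7 Conclusion

The interdiction problems that [12] shows to be $\Sigma_2^p$-complete are equally hard to solve exactly, but they differ in how well they can be approximated with an NP oracle. Unless the polynomial hierarchy collapses, eight of them have approximation exponent $1$ and seven have exponent $1/2$. The Hamiltonian problems have exponent $1/2$ when parallel edges are allowed.

We did not determine the exponent for Hamiltonian path and cycle on simple graphs, which lies in $[1/3,1/2]$, or for the TSP, which lies in $[1/4,1/2]$. It is also open whether the Steiner tree algorithm can be derandomized, and whether the logarithmic factors in Section 6 are needed.

## A Problem Definitions

We use the formulations of [12]. Thresholds and size bounds are part of the input, and numbers are encoded in binary.

| Problem | Universe | Solutions |
|---|---|---|
| Satisfiability | variables of a CNF formula with clauses of any length | sets of true variables of satisfying assignments |
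| Independent set, clique | vertices | independent sets or cliques of size at least $t$ |
| Subset sum | given numbers | subsets with the target sum |
| Knapsack | items | subsets within the capacity that reach the required profit |
| Uncapacitated facility location | facilities | sets whose opening cost plus total service cost is within the threshold |
| $p$-median, $p$-center | facilities | sets of size at most $p$ whose total, respectively maximum, service cost is within the threshold |
| Directed $k$ vertex-disjoint paths | arcs | unions of vertex-disjoint $s_i$–$t_i$ paths, $i\in[k]$ |
| Hitting set | elements | hitting sets of size at most $t$ |
| Set cover | indices of the given sets, which may repeat | covers with at most $t$ sets |
| Dominating set | vertices | dominating sets of size at most $t$ |
| Feedback vertex/arc set | vertices/arcs of a digraph | sets of size at most $t$ that meet all directed cycles |
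| Steiner tree | edges with nonnegative weights | trees of weight at most $t$ that contain all terminals |
| Hamiltonian cycle/path | edges or arcs | Hamiltonian cycles, or Hamiltonian paths between two given vertices |
| TSP | weighted edges of a complete graph | tours of weight at most $t$ |

In the three location problems, each client is served by its cheapest open facility.
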